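\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Near-Optimal Gradient-Error Bounds for Linear Interpolation of Noisy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a computable bound can follow the worst-case error of the simplex gradient. The delta bound and the square column bound can exceed this error by an arbitrarily large factor, even with two variables. We introduce the edge bound, which holds under the same assumptions, never exceeds either of them, and is computable in polynomial time. For every poised sample set in $\R^{n_u}$, it is at most $2\sqrt{\ln(n_u(n_u+1))}$ times the worst-case error at a sample point. Similar guarantees hold at any other point and under bounded measurement noise. We then show that a polylogarithmic factor cannot be avoided. No polynomial-time bound is within a constant factor of the worst case unless $\mathrm{P}=\mathrm{NP}$, and none is within $(\ln n_u)^{\gamma}$, for an absolute constant $\gamma>0$, unless NP has quasi-polynomial algorithms. Finally, we give the worst-case error in closed form at the vertices of any triangle and, in any dimension, at a vertex without acute angles.
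\end{abstract}

\section{Introduction}

Many methods of derivative-free optimization (DFO) replace the gradient of the objective by the simplex gradient, which is obtained by linear interpolation at $n_u+1$ points of $\R^{n_u}$. An error bound then decides whether the sample set is acceptable. A bound that is too large rejects good sample sets and wastes function evaluations.

The standard estimate of the truncation error is the \emph{delta bound} $T_d$ of Conn, Scheinberg and Vicente \cite{CSV}; see \cite{BCCS,BCS} for noisy functions. Marchetti and Bonvin \cite[Theorem 4]{MB} improved it to the \emph{square column bound} $T_c\le T_d$. They bounded the total error by adding the \emph{l-min bound} $N_l$ of \cite{MCB}, which is the worst-case error due to noise \cite[Theorem 7]{MB}. They also observed that $T_c$ remains very conservative, and proposed the \emph{radial bound} $T_r$ as an approximate substitute. The latter is proved in \cite[Theorem 3]{MB} for orthogonal directions, and fails in general.

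Estimates that are known to be tight come from approximation theory and finite elements. The gradient error on triangles and tetrahedra is studied in \cite{Han,She,Kuc,Bai}; in particular, Shewchuk \cite{She} determines its maximum over a triangle within a factor of three. For the error in function values, sharp bounds are due to Waldron \cite{Wal} and to Cao, Wen and Yuan \cite{CWY}. We know of no earlier polynomial-time gradient-error bound that is within a polylogarithmic factor of the worst case on all simplices, and of no earlier inapproximability result for this error.

In this paper, we prove both. Let $T^\star$ be the worst-case truncation error at a sample point. We construct the \emph{edge bound} $T_e$ and show that, for every poised sample set,
\[
T^\star\le T_e\le\min\Bigl\{T_c,\ 2\sqrt{\ln(n_u(n_u+1))}\;T^\star\Bigr\}.
\]
The factor is below $4.34$ for $n_u\le10$ and below $7.44$ for $n_u\le1000$, whereas $T_c/T^\star$ is unbounded for $n_u=2$. Conversely, unless NP has quasi-polynomial algorithms, every polynomial-time bound loses a fixed power of $\ln n_u$. Under this hypothesis, the best achievable factor is therefore $(\ln n_u)^{\Theta(1)}$. We do not determine the exponent.

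Several of the tools are known. Functions with Lipschitz gradient are described through the interpolation theorem of Wells \cite{Wel} and Le Gruyer \cite{LeG}, as is done in performance estimation \cite{THG}. The logarithmic guarantee follows the argument of Nemirovski, Roos and Terlaky \cite{NRT} for intersections of ellipsoids. Maximizing a Euclidean norm over a general polytope is known to be hard to approximate \cite{Bri}, and such hardness is linked to the presence of $\ell_1$ balls in the feasible set \cite{BLN}. Our feasible set is dictated by the smoothness assumption, and the main task is to produce $\ell_1$ balls from it with few sample points. The sources of that construction are given in the Appendix.

Section~\ref{sec:prelim} collects the assumptions and the results that we quote. Section~\ref{sec:bounds} derives the bounds. Section~\ref{sec:limits} proves the limits on computable bounds. Section~\ref{sec:compare} compares the bounds with the exact worst case in two dimensions, and Section~\ref{sec:concl} concludes.

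\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_j$ for the coordinate vectors and $\E$ for expectation. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. The class $\mathcal F_L(\R^m)$ consists of the differentiable functions on $\R^m$ whose gradient is $L$-Lipschitz.

\subsection{Assumptions and Definitions}

\begin{Assumption}[Smoothness]\label{a:smooth}
The function $f$ is differentiable on a convex set $\mathcal Q\subset\R^{n_u}$, and $\nabla f$ is $L$-Lipschitz on $\mathcal Q$, with $L>0$.
\end{Assumption}

\begin{Assumption}[Poisedness]\label{a:poised}
The sample set $\mathcal U=\{u_0,\dots,u_{n_u}\}$ lies in $\mathcal Q$, and $U=[u_1-u_0,\dots,u_{n_u}-u_0]$ is nonsingular.
\end{Assumption}

\begin{Assumption}[Bounded noise]\label{a:noise}
The measured values are $f(u_j)+v_j$, with $|v_j|\le\delta$.
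\end{Assumption}

These are the assumptions of \cite{MB}, except that second derivatives are not needed.

\subsection{Important Implications}

Assumption~\ref{a:smooth} gives the usual Taylor estimate
\begin{equation}\label{eq:taylor}
|f(b)-f(a)-\nabla f(a)^\T(b-a)|\le\tfrac L2\|b-a\|^2,\qquad a,b\in\mathcal Q .
\end{equation}

A \emph{jet} on a finite set $\mathcal N\subset\R^{n_u}$ is a family $z=(\varphi_a,\gamma_a)_{a\in\mathcal N}$ of values $\varphi_a\in\R$ and vectors $\gamma_a\in\R^{n_u}$. A function \emph{realizes} $z$ if it has value $\varphi_a$ and gradient $\gamma_a$ at each $a$. For $a\ne b$, let
\[
\ell_{ab}=\|b-a\|,\qquad \rho_{ab}=\varphi_b-\varphi_a-\tfrac12(\gamma_a+\gamma_b)^\T(b-a).
\]

\begin{Theorem}[Wells \cite{Wel}, Le Gruyer \cite{LeG}]\label{th:wells}
Let $M>0$. A jet is realized by a function in $\mathcal F_M(\R^{n_u})$ if and only if
\begin{equation}\label{eq:wells}
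4M|\rho_{ab}|+\|\gamma_b-\gamma_a\|^2\le M^2\ell_{ab}^2\qquad\text{for all }a\ne b .
\end{equation}
\end{Theorem}

\begin{Theorem}[Nesterov \cite{Nes}, in dual form]\label{th:nes}
For an $m\times m$ matrix $W\succeq0$, let $\omega(W)=\min\{\sum_jw_j:\operatorname{diag}(w)\succeq W\}$. Then
\[
\max_{s\in[-1,1]^m}s^\T Ws\le\omega(W)\le\frac\pi2\max_{s\in\{-1,1\}^m}s^\T Ws .
\]
\end{Theorem}

\subsection{Linear Interpolation Model}

The simplex gradient of data $y=(y_0,\dots,y_{n_u})$ is
\[
g(y)=U^{-\T}(y_1-y_0,\dots,y_{n_u}-y_0)^\T .
\]
It is linear in $y$ and exact for affine functions. The error at $u\in\mathcal Q$ splits as $\epsilon(u)=\epsilon_t(u)+\epsilon_n$, with
\[
\epsilon_t(u)=g\bigl(f(u_0),\dots,f(u_{n_u})\bigr)-\nabla f(u),\qquad \epsilon_n=g(v_0,\dots,v_{n_u}).
\]
Let $h\in\R^{n_u}$ have entries $h_j=\frac12\|u_j-u_0\|^2$. The circumcenter of $\mathcal U$ is $u_0+U^{-\T}h$, and the circumradius is $r=\|U^{-\T}h\|$. The bounds of \cite{CSV,MB} at $u_0$ are
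\[
T_d=L\sqrt{n_u}\,\|U^{-1}\|\max_jh_j,\qquad T_c=L\|U^{-1}\|\,\|h\|,\qquad T_r=Lr .
\]

\begin{Definition}[Worst-case errors]
$T^\star(u)$ is the supremum of $\|\epsilon_t(u)\|$ over $f\in\mathcal F_L(\R^{n_u})$. $N_l$ is the maximum of $\|\epsilon_n\|$ over all admissible noise values. $E^\star(u)$ is the supremum of $\|\epsilon(u)\|$ over both.
\end{Definition}

Mollification preserves $\mathcal F_L(\R^{n_u})$ and approximates values and gradients. These suprema are therefore unchanged if $f$ is required to be twice continuously differentiable. Also, no other estimator based on the same exact values has a worst-case error below $T^\star(u)$. Indeed, if $m$ is the linear interpolant of $f$, then $f-m$ and $m-f$ give the same data, and their gradients at $u$ are $\mp\epsilon_t(u)$.

\section{Gradient-Error Bounds for Linear Interpolation}\label{sec:bounds}

\subsection{Gradient Error due to Truncation}

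The bounds $T_d$ and $T_c$ use only the edges that leave $u_0$. We use all edges, and treat the gradients at their endpoints as unknowns.

\subsubsection{An Inequality on Each Edge}

Condition \eqref{eq:wells} is not a quadratic form in the jet, and it concerns functions defined on the whole space. We replace it by the positive semidefinite quadratic form
\[
S_{ab}(z)=\frac{\|\gamma_b-\gamma_a\|^2}{\ell_{ab}^2}+\frac{12\rho_{ab}^2}{\ell_{ab}^4}.
\]

\begin{Lemma}\label{l:edge}
\emph{(i)} If $f$ satisfies Assumption~\ref{a:smooth} and realizes $z$ on $\mathcal N\subset\mathcal Q$, then $S_{ab}(z)\le L^2$ for all $a\neq b$.

\emph{(ii)} If $M>0$ and $S_{ab}(z)\le\frac23M^2$ for all $a\ne b$, then $z$ is realized by a function in $\mathcal F_M(\R^{n_u})$.
\end{Lemma}

\begin{proof}
(i) The curve $G(t)=\nabla f(a+t(b-a))$, $0\le t\le1$, is Lipschitz, with $\|G'\|\le L\ell_{ab}$ almost everywhere. We have
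\[
\gamma_b-\gamma_a=\int_0^1G'(t)\,dt,\qquad \rho_{ab}=(b-a)^\T\int_0^1(\tfrac12-t)G'(t)\,dt,
\]
the second identity by integration by parts. The functions $1$ and $\sqrt{12}(\frac12-t)$ are orthonormal on $[0,1]$. Bessel's inequality gives $\ell_{ab}^2S_{ab}(z)\le\int_0^1\|G'\|^2\le L^2\ell_{ab}^2$.

(ii) We have $4M|\rho_{ab}|/\ell_{ab}^2\le12\rho_{ab}^2/\ell_{ab}^4+M^2/3$. The left side of \eqref{eq:wells} is thus at most $(S_{ab}(z)+M^2/3)\ell_{ab}^2\le M^2\ell_{ab}^2$.
\end{proof}

\subsubsection{The Edge Bound}

Fix $u\in\mathcal Q$. Let $\mathcal N=\mathcal U\cup\{u\}$ and $n_p=|\mathcal N|$, so that $n_p=n_u+1$ at a sample point and $n_p=n_u+2$ elsewhere. Let $\mathcal Z$ be the space of jets on $\mathcal N$ with $\varphi_u=0$ and $\gamma_u=0$. For $z\in\mathcal Z$, define
\[
Cz=g(\varphi_{u_0},\dots,\varphi_{u_{n_u}}),\qquad S_a(z)=\frac{4\varphi_a^2}{\|a-u\|^4}\quad(a\in\mathcal N\setminus\{u\}).
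\]
Let $(S_i)_{i\in\mathcal I}$ list the forms $S_a$ and the forms $S_{ab}$ for unordered pairs. We identify each form with its matrix on $\mathcal Z$. The \emph{edge bound} is
\begin{equation}\label{eq:Te}
T_e(u):=L\Bigl(\min\Bigl\{\sum_{i\in\mathcal I}w_i:\ w\ge0,\ \ \sum_{i\in\mathcal I}w_iS_i\succeq C^\T C\Bigr\}\Bigr)^{1/2}.
\end{equation}

The matrix $\sum_iS_i$ is positive definite, because $S_{ua}(z)=0$ forces $\gamma_a=0$ and $\varphi_a=0$. Large equal weights are therefore strictly feasible, and the minimum exists. Problem \eqref{eq:Te} is a semidefinite program with $O(n_u^2)$ variables and a matrix of order $O(n_u^2)$. For rational points, its data and a strictly feasible point have polynomial bit length. The ellipsoid method \cite{GLS} then finds, in polynomial time, feasible weights that are optimal to any prescribed relative accuracy. Any feasible weights give a valid bound.

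\begin{Theorem}\label{th:main}
Let Assumptions~\ref{a:smooth} and \ref{a:poised} hold. Then, for every $u\in\mathcal Q$,
\begin{equation}\label{eq:main}
\|\epsilon_t(u)\|\le T_e(u)\le2\sqrt{\ln\bigl(n_p(n_p-1)\bigr)}\;T^\star(u).
\end{equation}
Moreover, $T_e(u_0)\le T_c\le T_d$.
\end{Theorem}

\begin{proof}
\textbf{1. Validity.} Subtract from $f$ its first-order Taylor polynomial at $u$, and let $z\in\mathcal Z$ be the jet of the result. Then $Cz=\epsilon_t(u)$. By \eqref{eq:taylor} and Lemma~\ref{l:edge}(i), $S_i(z)\le L^2$ for all $i$. Hence $\|\epsilon_t(u)\|^2\le L^2\sum_iw_i$ for all feasible $w$.

\textbf{2. Tightness.} Lemma~\ref{l:edge}(ii) and scaling give
\begin{equation}\label{eq:scale}
L^2\|Cz\|^2\le\tfrac32\,T^\star(u)^2\max_{a\ne b}S_{ab}(z)\qquad\text{for all }z\in\mathcal Z .
\end{equation}
Since \eqref{eq:Te} is strictly feasible, semidefinite duality provides $Z\succeq0$ with $\operatorname{tr}(S_iZ)\le1$ for all $i$ and $L^2\operatorname{tr}(C^\T CZ)=T_e(u)^2$. Let $\xi$ be a centered Gaussian vector in $\mathcal Z$ with covariance $Z$.

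Each $S_{ab}(\xi)$ has the law of $\sum_l\mu_l\eta_l^2$, where the $\eta_l$ are independent standard normal variables, $\mu_l\ge0$ and $\sum_l\mu_l\le1$. By convexity, $-\frac12\ln(1-\frac34\mu)\le\mu\ln2$ on $[0,1]$. Therefore
\[
\E\exp\bigl(\tfrac38S_{ab}(\xi)\bigr)=\prod_l(1-\tfrac34\mu_l)^{-1/2}\le2 .
\]
There are $n_p(n_p-1)/2$ pairs, so Jensen's inequality yields
\[
\E\max_{a\ne b}S_{ab}(\xi)\le\tfrac83\ln\bigl(n_p(n_p-1)\bigr).
\]
Taking expectations in \eqref{eq:scale} with $z=\xi$ proves the second inequality in \eqref{eq:main}.

\textbf{3. Comparison.} Let $u=u_0$ and $\varphi=(\varphi_{u_j})_{j\ge1}$, so that $Cz=U^{-\T}\varphi$ and $S_{u_j}(z)=\varphi_j^2/h_j^2$. Give $S_{u_j}$ the weight $\|U^{-1}\|^2h_j^2$ and all other forms the weight zero. These weights are feasible, and their sum is $T_c^2/L^2$. Finally, $\|h\|\le\sqrt{n_u}\max_jh_j$.
\end{proof}

\begin{Remark}[Other domains and estimators]
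By Step 1 and \eqref{eq:scale}, the worst case over functions defined only on $\mathcal Q$ lies between $T^\star(u)$ and $\sqrt{3/2}\,T^\star(u)$. The choice of domain thus does not affect the orders of growth in this paper. Steps 1 and 2 use only that $g$ is linear and exact for affine functions. Hence \eqref{eq:main} also holds for overdetermined and centered simplex gradients whose directions span $\R^{n_u}$, with $n_p$ counting all the points involved.
\end{Remark}

\subsubsection{Sample Sets with Separated Directions}

The logarithm disappears when the columns of $U$ point in well-separated directions, however large $\|U^{-1}\|$ may be.

\begin{Corollary}\label{c:angles}
Let Assumption~\ref{a:poised} hold, let $n_u\geq 2$, and let $\theta$ be the smallest angle between two columns of $U$.

\emph{(i)} If $R=(U^\T U)^{-1}$ has nonnegative entries, and in particular if $\theta\ge\pi/2$, then $T_e(u_0)=T^\star(u_0)=T_r$.

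\emph{(ii)} If $\theta\le\pi/2$, then $T_e(u_0)\le\sqrt{\pi/2}\,\cot^2(\theta/2)\,T^\star(u_0)$.
\end{Corollary}

\begin{proof}
Take $u_0=0$, and use the notation of Step 3 above. Then $\|Cz\|^2=\varphi^\T R\varphi$.

(i) Give $S_{u_j}$ the weight $w_j=h_j(Rh)_j\ge0$. Then
\[
\sum_jw_j\frac{\varphi_j^2}{h_j^2}-\varphi^\T R\varphi=\sum_{i<j}R_{ij}h_ih_j\Bigl(\frac{\varphi_i}{h_i}-\frac{\varphi_j}{h_j}\Bigr)^2\ge0,
\]
and $\sum_jw_j=r^2$. Hence $T^\star\le T_e\le T_r$. The function $\frac L2\|x\|^2$ has error $T_r$. If $\theta\ge\pi/2$, then $U^\T U$ is positive definite with nonpositive off-diagonal entries. Such a matrix (a Stieltjes matrix) has a nonnegative inverse.

(ii) Let $M=\cot^2(\theta/2)\ge1$. For $s\in\{-1,1\}^{n_u}$, consider the jet in $\mathcal Z$ with value $s_jh_j$ and vector $s_ju_j$ at $u_j$. For a pair that contains $u_0$ or has equal signs, $\rho_{ab}=0$ and $\|\gamma_b-\gamma_a\|=\ell_{ab}$, so \eqref{eq:wells} holds. For a pair with opposite signs, $|\rho_{ab}|=|u_i^\T u_j|$, and \eqref{eq:wells} reads
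\[
M|\nu-1|+\nu\le M^2,\qquad\text{where }\nu=\frac{\|u_i+u_j\|^2}{\|u_i-u_j\|^2}\le\frac{1+\cos\theta}{1-\cos\theta}=M .
\]
This holds at $\nu=0$ and at $\nu=M$, and hence in between by convexity. Theorem~\ref{th:wells} gives $L^2s^\T Ws\le M^2T^\star(u_0)^2$ for $W=\operatorname{diag}(h)R\operatorname{diag}(h)$. The weights defining $\omega(W)$, placed on the forms $S_{u_j}$, are feasible in \eqref{eq:Te}. Theorem~\ref{th:nes} completes the proof.
\end{proof}

\begin{Remark}[Edge bound for forward differences]
Part (i) extends \cite[Theorem 3]{MB} from right angles to all non-acute angles. In particular, the edge bound is exact for forward finite differences.
\end{Remark}

\subsection{Gradient Error due to Measurement Noise}

The formula for $N_l$ in \cite{MCB,MB} involves $2^{n_u}-1$ distances. Write $g(v)=\Gamma v$ and define $N_s:=\delta\sqrt{\omega(\Gamma^\T\Gamma)}$. This is again the value of a semidefinite program, and Theorem~\ref{th:nes} gives directly
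\begin{equation}\label{eq:Ns}
N_l\le N_s\le\sqrt{\pi/2}\,N_l .
\end{equation}

\subsection{Total Gradient Error}

\begin{Theorem}\label{th:total}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold. Then, for every $u\in\mathcal Q$,
\[
\|\epsilon(u)\|\le T_e(u)+N_l\le T_e(u)+N_s\le\sqrt{4\ln\bigl(n_p(n_p-1)\bigr)+\tfrac\pi2}\;E^\star(u).
\]
At $u_0$, the bound $T_e+N_l$ is at most the total bound $T_c+N_l$ of \cite{MB}.
\end{Theorem}

\begin{proof}
The noise can be reversed independently of $f$, and $\max_\pm\|\epsilon_t\pm\epsilon_n\|^2\ge\|\epsilon_t\|^2+\|\epsilon_n\|^2$. Hence $E^\star(u)^2\ge T^\star(u)^2+N_l^2$. The claims follow from Theorem~\ref{th:main}, \eqref{eq:Ns} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Limits of Computable Gradient-Error Bounds}\label{sec:limits}

In this section, $L=1$, there is no noise, and $T^\star$ and $T_e$ are evaluated at $u_0=0$.

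\subsection{Encoding a Linear Map in a Sample Set}

Let $x_0=0$, $x_1=e_1,\dots,x_m=e_m$, $x_{m+1},\dots,x_{n_u}$ be distinct points of $\mathbb Z^m$, with $n_u>m$. For a function $F$ on $\R^m$, write $[F]=(F(x_0),\dots,F(x_{n_u}))^\T$. Let $A$ be a rational matrix with $A[F]=0$ for all affine $F$, and set
\[
\alpha(A)=\sup\{\|A[F]\|:F\in\mathcal F_1(\R^m)\}.
\]

\begin{Lemma}\label{l:lift}
Given these data and a rational $\eta>0$, one can compute in polynomial time a rational $\tau>0$ and a rational poised set $\{u_0=0,u_1,\dots,u_{n_u}\}\subset\R^{n_u}$ such that:

\emph{(i)} the first $m$ coordinates of $u_j$ are $x_j$;

\emph{(ii)} $\tau\|g(y)\|\ge\|Ay\|$ for all data $y$;

\emph{(iii)} $\tau T^\star\le2\alpha(A)+\eta$.
\end{Lemma}

\begin{proof}
Both $g$ and $A$ annihilate constants, so we consider data with $y_0=0$. Put $y'=(y_1,\dots,y_m)^\T$, $y''=(y_{m+1},\dots,y_{n_u})^\T$, $X=[x_{m+1},\dots,x_{n_u}]$ and $\pi(y)=y''-X^\T y'$. Subtracting the values of the linear function $x\mapsto x^\T y'$ shows that $Ay=A_2\pi(y)$, where $A_2$ consists of the last $n_u-m$ columns of $A$.

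Let $0<\beta\le1$ be rational. Gaussian elimination gives a rational factorization $A_2^\T A_2+\beta^2I=V^\T DV$, with $D$ positive and diagonal. Choose a rational diagonal $D_1$ with $D\preceq D_1^2\preceq4D$, and let $B=D_1V$. Then $\|B^{-1}\|\le1/\beta$, and
\[
\|A_2x\|\le\|Bx\|\le2\|A_2x\|+2\beta\|x\|\qquad\text{for all }x .
\]
Set $\tau=\beta^2$ and define the sample set by
\[
U=\begin{bmatrix}I&X\\0&\tau B^{-\T}\end{bmatrix},\qquad\text{so that}\qquad g(y)=\begin{bmatrix}y'\\\tau^{-1}B\pi(y)\end{bmatrix}.
\]
This proves (i) and (ii).

For (iii), it suffices to consider $f\in\mathcal F_1(\R^{n_u})$ with $f(0)=0$ and $\nabla f(0)=0$. Let $y_j=f(u_j)$, $F=f(\cdot,0)$ and $\Lambda=1+\max_j\|x_j\|$. Since $\|u_j-(x_j,0)\|\le\beta$, we have $|y_j-F(x_j)|\le\beta\Lambda$ and $|y_j|\le\Lambda^2/2$. Therefore
\begin{align*}
\tau\|g(y)\|&\le\beta^2\|y\|+2\|Ay\|+2\beta(1+\|X\|)\|y\|\\
&\le2\alpha(A)+\beta\,n_u\Lambda^2\bigl(2+2\|A\|+\|X\|\bigr).
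\end{align*}
A choice of $\beta$ with polynomial bit length makes the last term at most $\eta$.
\end{proof}

\subsection{A Limit for the Edge Bound}

The factor in Theorem~\ref{th:main} has the right order up to $\sqrt{\ln\ln n_u}$.

\begin{Theorem}\label{th:gap}
For every $k\ge2$, there is a poised set with $n_u+1=2(k+1)^k$ points for which $T_e\ge\frac1{26}\sqrt k\,T^\star$. Here $k\sim\ln n_u/\ln\ln n_u$ as $k\to\infty$.
\end{Theorem}

\begin{proof}
Take the points $(x,s)\in\{0,\dots,k\}^k\times\{0,1\}$. For $F$ on $\R^{k+1}$, let $H(x)=F(x,1)-F(x,0)$. Let $Y$ be uniform on $\{0,\dots,k-1\}^k$, and let $Y^{i\to t}$ denote $Y$ with its $i$th entry replaced by $t$. Define
\[
(A[F])_i=\tfrac1k\,\E\bigl[H(Y^{i\to k})-H(Y^{i\to0})\bigr],\qquad i=1,\dots,k .
\]
This vanishes for affine $F$. If $F\in\mathcal F_1(\R^{k+1})$, then $\|\nabla H\|\le1$. Add to $Y$ an independent uniform vector in $[0,1]^k$. This changes $(A[F])_i$ by at most $2/\sqrt k$, and turns it into the mean of $\partial_iH$ over $[0,k]^k$. Hence $\alpha(A)\le3$, and Lemma~\ref{l:lift} with $\eta=1$ gives a sample set with $\tau T^\star\le7$.

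Let $z^i\in\mathcal Z$ be the jet with value $x_is$ and vector $x_ie_{k+1}$ at the sample point above $(x,s)$. Then $A$ maps its values to $e_i$, so $\tau\|Cz^i\|\ge1$. For the points $a,b$ above $(x,s),(x',s')$, we have $\rho_{ab}=\frac12(s+s')(x_i'-x_i)$ and $\ell_{ab}\ge\max\{1,\|x-x'\|\}$. It follows that $\sum_{i=1}^kS_{ab}(z^i)\le13$, and likewise $\sum_{i=1}^kS_a(z^i)\le4$. Summing the matrix constraint in \eqref{eq:Te} over $z^1,\dots,z^k$ gives $k/\tau^2\le13T_e^2$. Finally, $7\sqrt{13}<26$.
\end{proof}

\subsection{A Limit for All Polynomial-Time Bounds}

The next lemma, proved in the Appendix, gives a linear image of $\mathcal F_1$ that is an $\ell_1$ ball up to a constant factor. The number of points is only exponential in a power of $k$.

\begin{Lemma}\label{l:gadget}
For $k\ge2$, one can construct in time $2^{O(k^{15})}$ an integer $m=O(k^{15})$, a set $\mathcal X\subset\{-1,0,1\}^m$ and a rational linear map $\Phi$ from functions on $\mathcal X$ to $\R^k$ such that:

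\emph{(i)} $\Phi F=0$ for affine $F$, and $\|\Phi F\|_1\le4$ for $F\in\mathcal F_1(\R^m)$;

\emph{(ii)} for $i=1,\dots,k$, there is $\psi_i:\mathcal X\to[0,m]$ with $\Phi\psi_i=e_i$ and $|\psi_i(x)-\psi_i(x')|\le\|x-x'\|^2$ for all $x,x'\in\mathcal X$.
\end{Lemma}

A \emph{label cover instance} consists of a bipartite multigraph on $V\cup W$, in which all vertices of $W$ have the same degree $d\geq1$, and a map $\pi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge $e=(v,w)$. A labeling $\lambda$ of the vertices \emph{satisfies} $e$ if $\pi_e(\lambda(v))=\lambda(w)$. We use the standard consequence of the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, in the regular form of \cite{Fei}.

\begin{Theorem}[\cite{ALMSS,Raz,Fei}]\label{th:lc}
There is $\gamma_0\in(0,1]$ with the following property. From a 3-CNF formula of size $s$ and an integer $j\ge1$, one can construct in time $s^{O(j)}$ a label cover instance with $k=7^j$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $k^{-\gamma_0}$ of the edges.
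\end{Theorem}

\begin{Theorem}\label{th:hard}
There is an absolute constant $\gamma>0$ for which the following holds. Suppose that a polynomial-time algorithm returns, for every rational poised set, a rational number $T$ with $T^\star\le T\le c(n_u)\,T^\star$.

\emph{(i)} If $c$ is bounded, then $\mathrm P=\mathrm{NP}$.

\emph{(ii)} If $c(n_u)=O((\ln n_u)^\gamma)$, then every problem in NP is solvable in time $2^{(\ln s)^{O(1)}}$ on inputs of size $s$.
\end{Theorem}

\begin{proof}
Take an instance from Theorem~\ref{th:lc}, with $V=\{1,\dots,|V|\}$, and put $\varepsilon=k^{-\gamma_0}$.

\textbf{1. Construction.} Take $\mathcal X$ and $\Phi$ from Lemma~\ref{l:gadget}. Use the block of points $\{0,e_1,\dots,e_m\}$ and, for each $v\in V$, the block $\mathcal X+(m+2)ve_1$. Different blocks are at distance at least $m$. Let $\Phi_vF$ denote $\Phi$ applied to the values of $F$ on block $v$. Let $\Pi_e$ be the matrix with $\Pi_ee_i=e_{\pi_e(i)}$, and define
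\[
G\bigl((\xi_v)_{v\in V}\bigr)=\Bigl(\frac1d\sum_{e=(v,w)}\Pi_e\xi_v\Bigr)_{w\in W},\qquad A[F]=G\bigl((\Phi_vF)_{v\in V}\bigr).
\]
The use of $\|G(\cdot)\|^2$ to measure a labeling follows the collision value of Dinur and Steurer \cite{DS}. Apply Lemma~\ref{l:lift} with $\eta=1/k\le\sqrt\varepsilon$. The dimension $n_u$ and the construction time are at most $s^{O(j)}2^{O(k^{15})}$.

\textbf{2. Satisfiable formulas.} Let $\lambda$ satisfy all edges. Define data $y$ by $\frac14\psi_{\lambda(v)}$ on block $v$ and by zero on the first block. For any two indices $i,l$,
\[
4|y_i-y_l|\le\|x_i-x_l\|^2\le\|u_i-u_l\|^2 .
\]
Within a block, this is Lemma~\ref{l:gadget}(ii). Across blocks, it follows from $0\le4y_i\le m$. By Theorem~\ref{th:wells}, some $f\in\mathcal F_1(\R^{n_u})$ takes the values $y$ and has zero gradient at every sample point. The component $w$ of $Ay$ is $\frac14e_{\lambda(w)}$. Hence
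\[
\tau T^\star\ge\tau\|g(y)\|\ge\|Ay\|=\tfrac14\sqrt{|W|}.
\]

\textbf{3. Unsatisfiable formulas.} Maximize the convex function $\|G(\xi)\|^2$ subject to $\|\xi_v\|_1\le1$ for all $v$. The maximum is attained with $\xi_v=\pm e_{\lambda(v)}$ for some labels $\lambda(v)$. Since $G$ has nonnegative entries, all signs may be taken positive. Each component $G(\xi)_w$ is then a probability vector, so its squared norm is at most its largest entry. Label $w$ by the index of that entry. The entry is then the fraction of satisfied edges at $w$. Summing over $w$ gives $\|G(\xi)\|^2\le\varepsilon|W|$. Lemma~\ref{l:gadget}(i) yields $\alpha(A)\le4\sqrt{\varepsilon|W|}$, and so
\[
\tau T^\star\le9\sqrt{\varepsilon|W|}.
\]

\textbf{4. Parameters.} Whenever $c(n_u)<k^{\gamma_0/2}/36$, the formula is satisfiable if and only if $16\tau^2T^2\ge|W|$. For (i), take $j$ to be a large constant; the reduction is then polynomial. For (ii), take $j=\lceil\log_7\ln s\rceil$, so that $k=\Theta(\ln s)$. The reduction and the algorithm together run in time $2^{O((\ln s)^{15})}$, and $\ln n_u=O(k^{15})$. With $\gamma=\gamma_0/32$, we get $c(n_u)=O(k^{15\gamma_0/32})$, which is below $k^{\gamma_0/2}/36$ for all large $s$.
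\end{proof}

\begin{Remark}[Approximate bounds]
Theorem~\ref{th:hard} also limits approximate bounds in the sense of \cite{MB}. A polynomial-time quantity that is always within a constant factor of $T^\star$, on either side, becomes a valid bound after multiplication by that constant. No such quantity exists unless $\mathrm P=\mathrm{NP}$.
\end{Remark}

\section{Comparison of Gradient-Error Bounds}\label{sec:compare}

With two variables, the bounds can be compared with the exact worst case. Step 2 below adapts to gradients the weighted two-point inequalities that Cao, Wen and Yuan \cite{CWY} use for function values. We have not been able to consult Handscomb's report on triangles \cite{Han}, and claim no priority for the planar formula.

\begin{Theorem}\label{th:plane}
Let $n_u=2$ and let Assumption~\ref{a:poised} hold. Then
\[
T^\star(u_0)=\frac L2\Bigl(r+\sqrt{r^2+2\max\{0,(u_1-u_0)^\T(u_2-u_0)\}}\Bigr).
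\]
In particular, the radial bound is valid at $u_0$ if and only if the angle at $u_0$ is not acute.
\end{Theorem}

\begin{proof}
Take $L=1$ and $u_0=0$. By Corollary~\ref{c:angles}(i), we may assume $u_1^\T u_2>0$. Call the claimed value $T$; then $T>r$.

\textbf{1. Lower bound.} Identify $\R^2$ with $\mathbb C$. Let $c$ be the circumcenter and $\zeta_j=u_j-c$. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $\zeta_0,\zeta_1,\zeta_2$. Since $|\zeta_j|=r$, the cubic with these roots gives $\zeta_j^2=\sigma_1\zeta_j-\sigma_2+\sigma_3\bar\zeta_j/r^2$. The linear interpolant of $u^2$ is therefore $\alpha u+\beta\bar u$, with $\alpha=\sigma_1+2c=u_1+u_2-c$ and $|\beta|=r$. From $2c^\T u_j=\|u_j\|^2$ we get $|\alpha|^2=r^2+2u_1^\T u_2$.

For $|\omega|=1$, the function $\frac12\operatorname{Re}(\bar\omega u^2)$ lies in $\mathcal F_1(\R^2)$ and has error $\frac12(\omega\bar\alpha+\bar\omega\beta)$. The largest modulus of this error is $\frac12(|\alpha|+|\beta|)=T$. These functions are exactly the saddles $\frac12(x^2-y^2)$ in the various orthonormal frames at $0$.

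\textbf{2. Comparison with a saddle.} Let $f\in\mathcal F_1(\R^2)$ have $f(0)=0$ and $\nabla f(0)=0$. Its error $\epsilon$ satisfies $\epsilon^\T u_j=f(u_j)$. Let $d=a_1u_1-a_2u_2$ with $a_1,a_2>0$. Suppose that, in some orthonormal frame, the points $u_j=(x_j,y_j)$ satisfy
\begin{equation}\label{eq:frame}
0<x_2\le x_1,\qquad0<y_1\le y_2,\qquad a_1x_1y_1=a_2x_2y_2 .
\end{equation}
We claim that $\epsilon^\T d\le\epsilon_*^\T d$, where $\epsilon_*$ is the error of the saddle of this frame. For points $a,b$, let $p$ have the first coordinate of $a$ and the second coordinate of $b$. Two applications of \eqref{eq:taylor} give
\[
f(a)-f(b)\le\nabla f(b)^\T(p-b)-\nabla f(a)^\T(p-a)+\tfrac12\|a-b\|^2,
\]
with equality for the saddle. Put $\mu=a_1y_1/y_2=a_2x_2/x_1$. Add these inequalities for $(a,b)=(u_1,0),(u_1,u_2),(0,u_2)$, with the nonnegative weights $a_1-\mu,\ \mu,\ a_2-\mu$. The coefficients of $\nabla f(u_1)$ and $\nabla f(u_2)$ are $(0,a_1y_1-\mu y_2)$ and $(\mu x_1-a_2x_2,0)$, and both vanish. This proves the claim.

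\textbf{3. Upper bound.} We show that $\epsilon^\T d\le T\|d\|$ for all $f$ and $d$. If $d$ is a nonnegative combination of $u_1$ and $u_2$, then \eqref{eq:taylor} gives $\epsilon^\T d\le c^\T d\le r\|d\|$. By the symmetry $f\mapsto-f$ and an exchange of indices, it remains to treat $d=a_1u_1-a_2u_2$ with $a_1\ge a_2>0$.

The matrix $a_1u_1u_1^\T-a_2u_2u_2^\T$ has one positive and one negative eigenvalue. In its eigenframe,
\[
a_1x_1y_1=a_2x_2y_2,\qquad a_1x_1^2>a_2x_2^2,\qquad a_1y_1^2<a_2y_2^2 .
\]
Orient the axes so that $x_1,y_2>0$. Then $x_2$ and $y_1$ have the same sign, which is positive because $u_1^\T u_2>0$. Also, $y_1<y_2$. If $x_2\le x_1$, Steps 1 and 2 finish the proof.

If $x_2>x_1$, then $a_2<\mu<a_1$. The vectors $u_1$, $u_2-u_1$ and $d=(x_1(a_1-\mu),y_2(\mu-a_2))$ all have positive coordinates. Thus $u_1$ and $d$ have positive inner products with $u_2-u_1$. Change to a frame whose second axis points along $u_2-u_1$. In this frame, $u_j=(x,y_j)$ with $x>0$, $0<y_1<y_2$ and $a_1y_1>a_2y_2$. Hence $d=d'+tu_1$, where $t>0$ and $d'=(a_2y_2/y_1)u_1-a_2u_2$. The vector $d'$ is horizontal, and its coefficients satisfy \eqref{eq:frame}. The error of the saddle of this frame, and an auxiliary vector, are
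\[
\epsilon_*=\Bigl(\frac{x^2+y_1y_2}{2x},-\frac{y_1+y_2}2\Bigr),\qquad\tilde\epsilon=\Bigl(\frac{x^2+y_1y_2}{2x},\frac{y_1-y_2}2\Bigr).
\]
We have $\epsilon^\T d'\le\epsilon_*^\T d'=\tilde\epsilon^\T d'$ and $\epsilon^\T u_1\le\frac12\|u_1\|^2=\tilde\epsilon^\T u_1$. Therefore $\epsilon^\T d\le\|\tilde\epsilon\|\|d\|\le\|\epsilon_*\|\|d\|\le T\|d\|$.
\end{proof}

The auxiliary points $p$ lie on the circles that have the sides of the triangle as diameters. The formula is therefore a valid bound under Assumption~\ref{a:smooth} whenever $\mathcal Q$ contains these circles.

\begin{Example}[Unbounded conservatism]
Let $u_0=0$, $u_1=(1,t)$ and $u_2=(1,-t)$, with $0<t<1$. Then $r=(1+t^2)/2$ and $\|U^{-1}\|=1/(\sqrt2\,t)$. At $u_0$,
\[
T_r=\frac{1+t^2}2L,\qquad T^\star=L,\qquad T_e\le2.68\,L,\qquad T_c=T_d=\frac{1+t^2}{2t}L .
\]
The radial bound is invalid, and $T_c/T_e\to\infty$ as $t\to0$.
\end{Example}

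\begin{Example}
Take $L=5.3$ and the sample set of \cite[Example 1]{MB}. The first three columns of bounds below are from \cite{MB}, and the last is from Theorem~\ref{th:plane}.
\[
\begin{array}{c|cccc}
\text{vertex}&T_d&T_c&T_r&T^\star\\\hline
(0.5,0)&10.72&7.73&4.19&4.19\\
(0,1)&26.7&22.26&4.19&7.14\\
(1,0)&21.89&15.6&4.19&5.47
\end{array}
\]
At the first vertex, the edge bound and the radial bound are exact. At the other two, the radial bound holds for the test function of \cite{MB}, but not for all admissible functions.
\end{Example}

\section{Conclusions}\label{sec:concl}

The edge bound is valid under the assumptions of the square column bound and is never larger. It is within a factor $O(\sqrt{\ln n_u})$ of the worst case for every sample set and evaluation point, and this remains true when noise is included. It costs a semidefinite program, which is more than the singular value needed for $T_c$, but it requires no function evaluations.

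Under standard complexity hypotheses, the factor can be replaced neither by a constant nor by an arbitrarily small power of $\ln n_u$. The sample sets that show this are extremely flat, and Corollary~\ref{c:angles} gives a constant factor when the directions are well separated. The best exponent, which lies between $\gamma$ and $1/2$, remains open.

\appendix
\section{Construction of the Map $\Phi$}

We prove Lemma~\ref{l:gadget}. Averaging Lipschitz functions over cosets in the Hamming cube is an idea from the study of transportation metrics; see Bourgain \cite{Bou} and Khot and Naor \cite{KN}. We pass to functions with Lipschitz gradient by averaging over signs, and we keep the dimension polynomial in $k$ by means of Reed--Solomon codes. Integer combinations of low-degree codewords were used by Dinur, Kindler, Raz and Safra \cite{DKRS}, and symmetric functions give weight bounds for Reed--Solomon lattices in \cite{BP}. To our recollection, a related use of Reed--Solomon tables and Hankel matrices occurs in the hardness proof for the closest vector problem announced by OpenAI in 2026. The argument below uses no result from these works.

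\subsection*{The code}

Let $q=2k^2$, and let $p$ be a prime with $2kq^2\le p\le4kq^2$. For $a\in\F_p$, let $|a|_p$ be the least absolute value of an integer representative. For an array over $\F_p$, let $|\cdot|_p$ denote the sum of this quantity over the entries.

For $\sigma\in\{0,1\}^k$, let $P_\sigma\in\F_p[X]$ be the polynomial of degree less than $k$ with $P_\sigma(i)=\sigma_i$ for $i=1,\dots,k$. Define the $p\times p$ array $v^\sigma$, indexed by $(t,w)\in\F_p^2$, by $v^\sigma_{t,w}=1$ if $P_\sigma(t)=w$ and $v^\sigma_{t,w}=0$ otherwise. Let $\mathcal C$ be the $\F_p$-span of these arrays, and put $\chi(v)=(v_{1,1},\dots,v_{k,1})$. Then $\chi$ is linear, $\chi(v^\sigma)=\sigma$ and $|v^\sigma|_p=p$.

\begin{Lemma}\label{l:code}
Let $v\in\mathcal C$, and suppose that $\chi_i(v)=a$ for some $i$ and some integer $1\le a\le q$. Then $|v|_p\ge ap/2$.
\end{Lemma}

\begin{proof}
Write $v=\sum_\sigma c_\sigma v^\sigma$ with integers $c_\sigma\ge0$, and define $b_j\in\F_p[X]$ by
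\[
\prod_\sigma\bigl(1+P_\sigma(X)z\bigr)^{c_\sigma}=\sum_{j\ge0}b_j(X)z^j .
\]
Then $\deg b_j\le jk$. Since $(1+wz)^p\equiv1\pmod{z^p}$, we have, for each $t\in\F_p$,
\begin{equation}\label{eq:series}
\sum_jb_j(t)z^j\equiv\prod_{w\in\F_p}(1+wz)^{v_{t,w}}\pmod{z^p},
\end{equation}
for any integer representatives of the exponents. Consider
\[
\Delta(X)=\det\bigl(b_{a+j-l}(X)\bigr)_{j,l=0}^{a-1}.
\]
All indices lie between $1$ and $2a-1<p$. In each term of the determinant they sum to $a^2$, so $\deg\Delta\le ka^2\le p/2$.

At $t=i$, only $w=0$ and $w=1$ occur, and the right side of \eqref{eq:series} is $(1+z)^a$. The matrix is then triangular with unit diagonal. Thus $\Delta(i)=1$, and $\Delta$ has at most $p/2$ roots.

Now suppose that row $t$ satisfies $\sum_w|v_{t,w}|_p<a$. Choose the representatives of least absolute value. The right side of \eqref{eq:series} becomes a quotient $N(z)/D(z)$ of polynomials of degree less than $a$, with $D(0)=1$. Multiply by $D=\sum_lD_lz^l$ and compare the coefficients of $z^a,\dots,z^{2a-1}$. This gives $\sum_{l=0}^{a-1}b_{a+j-l}(t)D_l=0$ for $j=0,\dots,a-1$, so $\Delta(t)=0$. Consequently, at least $p/2$ rows have weight at least $a$.
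\end{proof}

\subsection*{The points and the map}

\begin{proof}[Proof of Lemma~\ref{l:gadget}]
Encode $a\in\F_p$ by the indicator vector of the arc $\{a+1,\dots,a+(p-1)/2\}\subset\F_p$. The vectors for $a$ and $a'$ differ in exactly $2|a-a'|_p$ positions. Encoding every entry of an array gives an injection $\iota:\mathcal C\to\{0,1\}^m$, with $m=p^3=O(k^{15})$, such that
\begin{equation}\label{eq:iota}
\|\iota(v)-\iota(v')\|_1=2|v-v'|_p .
\end{equation}
For $y\in\{0,\dots,q\}^k$, let $\mathcal C_y=\{v\in\mathcal C:\chi(v)=y\}$. These sets are nonempty and disjoint. Let $\mathcal X$ consist of all vectors obtained from some $\iota(v)$, $v\in\bigcup_y\mathcal C_y$, by changing signs of coordinates. Each $x\in\mathcal X$ determines its array $v$ and its index $y=y(x)$.

For $s\in\{0,1\}^m$, let $\bar F(s)$ be the mean of $F$ over all sign changes of $s$. Let $Y$ be uniform on $\{0,\dots,q-1\}^k$, and define
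\[
H(y)=\frac1{p\,|\mathcal C_y|}\sum_{v\in\mathcal C_y}\bar F(\iota(v)),\qquad(\Phi F)_i=\E\bigl[H(Y+e_i)-H(Y)\bigr].
\]
The map $\Phi$ is rational and uses only values on $\mathcal X$. It can be written down by enumeration in time $2^{O(m)}$.

(i) If $F$ is affine, then $\bar F$ is constant and $\Phi F=0$. Let $F\in\mathcal F_1(\R^m)$. By \eqref{eq:taylor},
\[
\bigl|\tfrac12F(x+e_l)+\tfrac12F(x-e_l)-F(x)\bigr|\le\tfrac12 .
\]
Hence changing one bit of $s$ changes $\bar F(s)$ by at most $\frac12$. For $\sigma\in\{0,1\}^k$, adding $v^\sigma$ maps $\mathcal C_y$ bijectively onto $\mathcal C_{y+\sigma}$, and changes $2p$ bits by \eqref{eq:iota}. Therefore $|H(y+\sigma)-H(y)|\le1$ whenever both points lie in $\{0,\dots,q\}^k$.

Put $D_i(y)=H(y+e_i)-H(y)$ and $\sigma^{<i}=\sum_{l<i}\sigma_le_l$. Then $|D_i|\le1$ and
\[
H(Y+\sigma)-H(Y)=\sum_i\sigma_iD_i(Y+\sigma^{<i}).
\]
The laws of $Y$ and $Y+\sigma^{<i}$ are at total variation distance at most $k/q$. Taking expectations gives $|\sigma^\T\Phi F|\le1+2k^2/q=2$. Apply this to the indicators of the positive and of the negative entries of $\Phi F$ to obtain $\|\Phi F\|_1\le4$.

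(ii) Let $\psi_i(x)=p\,y_i(x)$, which lies in $[0,pq]\subset[0,m]$. For this function, $H(y)=y_i$, so $\Phi\psi_i=e_i$. Let $x,x'\in\mathcal X$ have arrays $v,v'$, and suppose that $a=y_i(x)-y_i(x')\ge1$. By \eqref{eq:iota} and Lemma~\ref{l:code},
\[
\|x-x'\|^2\ge\|\iota(v)-\iota(v')\|_1=2|v-v'|_p\ge ap=\psi_i(x)-\psi_i(x').\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45:501--555, 1998.

\bibitem{Bai} N. V. Baidakova. Linear interpolation on a tetrahedron. \emph{Trudy Inst. Mat. i Mekh. UrO RAN}, 24(4):80--84, 2018.

\bibitem{BP} H. Bennett and C. Peikert. Hardness of the (approximate) shortest vector problem: a simple proof via Reed--Solomon codes. In \emph{APPROX/RANDOM}, 2023.

\bibitem{BCCS} A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Found. Comput. Math.}, 22:507--560, 2022.

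\bibitem{BCS} A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

\bibitem{BLN} V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In \emph{STOC}, 2021.

\bibitem{Bou} J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. \emph{Israel J. Math.}, 56:222--230, 1986.

\bibitem{Bri} A. Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 28:201--209, 2002.

\bibitem{CWY} L. Cao, Z. Wen, and Y. Yuan. Some sharp error bounds for multivariate linear interpolation and extrapolation. arXiv:2209.12606, 2022.

\bibitem{CSV} A. R. Conn, K. Scheinberg, and L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{DKRS} I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. \emph{Combinatorica}, 23:205--243, 2003.

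\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45:634--652, 1998.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Han} D. C. Handscomb. Errors of linear interpolation on a triangle. Technical report, Oxford University Computing Laboratory, 1995.

\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334:821--852, 2006.

\bibitem{Kuc} V. Ku\v cera. Several notes on the circumradius condition. \emph{Appl. Math.}, 61:287--298, 2016.

\bibitem{LeG} E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.}, 19:1101--1118, 2009.

\bibitem{MB} A. G. Marchetti and D. Bonvin. Interpolation-based gradient-error bounds for use in derivative-free optimization of noisy functions. arXiv:2507.19661, 2025.

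\bibitem{MCB} A. Marchetti, B. Chachuat, and D. Bonvin. A dual modifier-adaptation approach for real-time optimization. \emph{J. Process Control}, 20:1027--1037, 2010.

\bibitem{NRT} A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86:463--473, 1999.

\bibitem{Nes} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160, 1998.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27:763--803, 1998.

\bibitem{She} J. R. Shewchuk. What is a good linear finite element? Interpolation, conditioning, anisotropy, and quality measures. Preprint, University of California at Berkeley, 2002.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27:1283--1313, 2017.

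\bibitem{Wal} S. Waldron. The error in linear interpolation at the vertices of a simplex. \emph{SIAM J. Numer. Anal.}, 35:1191--1200, 1998.

\bibitem{Wel} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8:135--152, 1973.

\end{thebibliography}

\end{document}
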